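# ROBUST MULTILEVEL PRECONDITIONING OF GENERAL SPD MATRICES VIA DEFERRED LOW-RANK CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal L$-level structured incomplete factorization (SIF) of Xia and Xin is guaranteed to precondition an $N\times N$ symmetric positive definite (SPD) matrix $A$ when the compression tolerance is below about $1/(\mathcal L\kappa(A))$. We give a modified factorization that is always positive definite and whose spectral and storage bounds do not involve $\kappa(A)$. Bounds on the compression errors are passed down the partition tree, and a direction is corrected only after its accumulated bound reaches a threshold. If the singular values of the scaled off-diagonal blocks have uniformly summable tails, the dependence on $\mathcal L$ disappears as well. On a balanced tree with small leaves, any fixed condition number above 1 is then reached with $O(N\log N)$ storage and application cost. For arbitrary singular values, the storage is governed by an explicit effective rank. When this rank is at most $\sqrt N/(16\mathcal L)$, we show that the bound is worst-case optimal among multilevel low-rank preconditioners on a bisection tree, up to constant factors in the storage and in the logarithm of the condition number. The same order, counted in bits, is necessary for preconditioners of any form. A randomized construction has nearly quadratic cost when the scaled blocks have small numerical rank. All results assume exact arithmetic.

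**Key words.** SPD preconditioning, structured incomplete factorization, deferred correction, effective rank, multilevel scheme, storage lower bound

**AMS subject classifications.** 15A23, 65F08, 65F10, 65F55

## 1. Introduction

Low-rank approximation of off-diagonal blocks is a common source of preconditioners for dense SPD matrices. Xia and Xin [13] proposed the SIF framework, in which each such block is scaled by the inverse factors of the two adjacent diagonal blocks before it is compressed. With one level and tolerance $\tau$, the resulting condition number is at most $(1+\tau)/(1-\tau)$. With $\mathcal L$ levels, they prove [13, Theorems 3.1 and 3.2] that the preconditioner $\tilde{\mathbf L}\tilde{\mathbf L}^T$ exists and satisfies

$$
\kappa(\tilde{\mathbf L}^{-1}A\tilde{\mathbf L}^{-T})\le\frac{1+\epsilon_0}{1-\epsilon_0},\qquad\text{provided that}\quad \epsilon_0\equiv[(1+\tau)^{\mathcal L}-1]\kappa(A)<1. \tag{1.1}
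$$

The required accuracy thus grows with both $\kappa(A)$ and $\mathcal L$. They ask whether the method and its analysis can be improved so that $\kappa(A)$ is avoided.

Several works address this limitation. Sharper results for model problems are given in [14]. Agullo, Darve, Giraud, and Harness [1] identify the optimal one-level compression and estimate the propagation of errors through the levels. Xing and Chow [15] construct hierarchically semiseparable approximations that are always SPD. Xia's eSIF preconditioner [12] is always SPD and has the condition number bound $1+[(1+\tau^2)^{\mathcal L}-1]\kappa(A)$, but it costs $O(N^2)$ to apply. Earlier, Napov [10] bounded the condition number of sequential incomplete factorizations by the accuracies of all the individual dropping steps. For elliptic problems, robustness can be gained by preserving suitable vectors [2, 16].

In this paper, we treat general SPD matrices and determine the worst-case storage needed for a prescribed condition number. Let $A_i$ be the diagonal block of $A$ at node $i$ of a binary partition tree. For a node $i$ with children $c_1,c_2$, let $1>\sigma_{i1}\ge\sigma_{i2}\ge\cdots$ be the singular values of

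$$
C_i=A_{c_1}^{-1/2}\,A|_{s_{c_1}\times s_{c_2}}\,A_{c_2}^{-1/2},\qquad\text{and put}\quad \psi_{ij}=-\log(1-\sigma_{ij}). \tag{1.2}
$$

Note that $\psi_{ij}\approx\sigma_{ij}$ for small $\sigma_{ij}$. For $\epsilon>0$, define the *effective rank*

$$
\mathcal R(\epsilon)=\max_i\sum_{j:\ \psi_{ij}>\epsilon/\mathcal L}\min\Big\{1,\frac{\psi_{ij}}{\epsilon}\Big\}. \tag{1.3}
$$

Our contributions are as follows.

1. *Removal of $\kappa(A)$.* For every SPD $A$ and every $\epsilon>0$, we obtain a ULV-type factor with $\kappa(\tilde{\mathbf L}^{-1}A\tilde{\mathbf L}^{-T})\le e^{4\epsilon}$. Apart from the leaf blocks, its storage and application cost are $O(\mathcal R(\epsilon)N\mathcal L)$ (Theorem 3.1 and Corollary 3.2). This answers the question in [13].

2. *Removal of $\mathcal L$ for summable tails.* If errors are simply added over the levels, every singular value above about $\epsilon/\mathcal L$ must be kept. In (1.3), those below $\epsilon$ cost only a fraction of a rank each. In particular, if $\sum_{j>r}\psi_{ij}\le\Theta$ for all $i$, then $\mathcal R(\epsilon)\le r+\Theta/\epsilon$ for any number of levels.

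3. *Optimality.* Fix upper bounds for the $\sigma_{ij}$ on a bisection tree of even depth, with effective rank at most $\sqrt N/(16\mathcal L)$. In the worst case, the condition number $e^{\epsilon/4}$ requires $\Omega(\mathcal R(\epsilon)N\mathcal L)$ numbers in a multilevel low-rank form, and that many bits in any form (Theorem 4.1).

4. *Construction.* On a balanced tree, the direct construction costs $O(N^3)$. If $\epsilon\le1$, the leaves have size $O(r)$, and $\sigma_{i,r+1}\le\epsilon/(54\mathcal L^2)$, a randomized variant costs $O(rN^2)$ up to logarithmic factors in $N$ and $\kappa(A)$ (Theorem 3.3).

The method draws on several earlier ideas. The two-sided scaling and the ULV form come from [13]. Our preconditioner is a multilevel low-rank matrix in the sense of Parshakova, Hastie, Darve, and Boyd [11], with ranks that vary from node to node. Weights are also passed from ancestors to descendants in $\mathcal H^2$-matrix compression [3]. Our rank count is an amortized argument in the spirit of [7, 9]. Relative error bounds that involve all discarded canonical correlations are known for time-invariant systems [4]. The new ingredient is a way to pass matrix-valued error bounds for $A$ and $A^{-1}$ to both children without increasing a truncated log-determinant.

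Section 2 develops the operations at one node. Section 3 gives the multilevel preconditioner and its analysis, and Section 4 gives the lower bounds. We use the following notation.

- The tree has its root at level $0$ and its leaves at level $\mathcal L\ge1$. A node at level $l$ has *height* $\mathcal L-l$.
- Node $i$ has index set $s_i$, size $n_i=|s_i|$, and block $A_i=A|_{s_i\times s_i}$. Its proper ancestors form the set $\operatorname{anc}(i)$. The tree is *balanced* if $n_i=O(2^{-l}N)$ at level $l$.
- $X\preceq Y$ means that $Y-X$ is positive semidefinite (PSD), and $X\prec Y$ means that it is SPD.
- For SPD $A$ and $M$, $\kappa(A,M)$ is the ratio of the extreme eigenvalues of $M^{-1}A$.
- $x_+=\max\{x,0\}$, applied entrywise to diagonal matrices. A formula with superscripts $\pm$ stands for two formulas, one for each sign.

## 2. Deferred correction framework and one-level analysis

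A better analysis of the original scheme cannot remove $\kappa(A)$ from (1.1). To see this, take

$$
A=\begin{pmatrix}1&s\\ s&1\end{pmatrix}\otimes\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix},\qquad s=\frac1{1+\tau},
$$

so that $\kappa(A)\approx2/\tau$ for small $\tau$. Two-level SIF with tolerance $\tau$ replaces both diagonal blocks by $I$. The scaled block at the root then has the singular value $1$, and the factorization breaks down. We therefore change the scheme.

Throughout this section, fix a *tolerance* $\tau\in[0,1)$ and a *threshold* $t>0$, and let

$$
\gamma_+=1+\tau,\qquad\gamma_-=\frac1{1-\tau}.
$$

### 2.1. Scaling and one-sided bounds

Consider a block $2\times2$ SPD matrix $A$ with block diagonal part $D=\operatorname{diag}(A_1,A_2)$. Let $\sigma_j$ be the singular values of its scaled off-diagonal block. Choose $V$ such that $V^TDV=I$ and $V^TAV=\Lambda$ is diagonal. The diagonal entries of $\Lambda$ are the numbers $1+\sigma_j$ and $1-\sigma_j$, together with some ones [13, Lemma 2.1]. Define

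$$
E^+=V^{-T}(\gamma_+^{-1}\Lambda-I)_+V^{-1},\qquad E^-=V(\gamma_-^{-1}\Lambda^{-1}-I)_+V^T.
$$

Both matrices are PSD of rank $\#\{j:\sigma_j>\tau\}$, and

$$
A^{\pm1}\preceq\gamma_\pm(D^{\pm1}+E^\pm). \tag{2.1}
$$

We measure a PSD matrix $W$ against an SPD matrix $H$ by

$$
\nu(W,H)=\sum_j\min\Big\{1,\ \frac1t\log\big(1+\lambda_j(H^{-1}W)\big)\Big\}.
$$

This quantity is unchanged when the same congruence or positive scalar factor is applied to both arguments. By the min-max theorem, it does not increase when $H$ increases in the order $\preceq$. Since $\frac{1+\sigma}{1+\tau}\le\frac{1-\tau}{1-\sigma}$ for $\tau\le\sigma<1$, we have

$$
\nu(E^\pm,D^{\pm1})\le\rho\equiv\sum_j\min\Big\{1,\ \frac1t\Big(\log\frac{1-\tau}{1-\sigma_j}\Big)_+\Big\}. \tag{2.2}
$$

LEMMA 2.1. *If $H$ is SPD and $E,W$ are PSD, then*

$$
\nu(E+W,H)\le\nu(E,H)+\nu(W,H+E).
$$

*Proof.* For a subspace $\mathcal V$ with basis matrix $Y$, let

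$$
d_{\mathcal V}(W,H)=\log\frac{\det(Y^T(H+W)Y)}{\det(Y^THY)},\qquad d_{\{0\}}(W,H)=0.
$$

This equals $\sum_j\log(1+\mu_j)$, where $\mu_1\ge\mu_2\ge\cdots\ge0$ are the eigenvalues of the pencil $(W,H)$ restricted to $\mathcal V$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be those of the full pencil. If $\mathcal V$ has codimension $k$, interlacing gives $\lambda_{j+k}\le\mu_j\le\lambda_j$.

The upper bound, applied to nested subspaces, shows that $d_{\mathcal V}$ is nondecreasing in $\mathcal V$. The lower bound gives $d_{\mathcal V}\ge\sum_{j>k}\log(1+\lambda_j)$, with equality for the span of the trailing eigenvectors. Minimizing over $k$, we obtain

$$
\nu(W,H)=\min_{\mathcal V}\big\{\operatorname{codim}\mathcal V+t^{-1}d_{\mathcal V}(W,H)\big\}. \tag{2.3}
$$

Let $\mathcal V_1$ and $\mathcal V_2$ be minimizers for $\nu(E,H)$ and $\nu(W,H+E)$, and put $\mathcal V=\mathcal V_1\cap\mathcal V_2$. Then $\operatorname{codim}\mathcal V\le\operatorname{codim}\mathcal V_1+\operatorname{codim}\mathcal V_2$, and

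$$
d_{\mathcal V}(E+W,H)=d_{\mathcal V}(E,H)+d_{\mathcal V}(W,H+E)\le d_{\mathcal V_1}(E,H)+d_{\mathcal V_2}(W,H+E).
$$

The result follows from (2.3). ∎

### 2.2. Passing the error bounds to the diagonal blocks

A PSD block $2\times2$ matrix is bounded by twice its block diagonal part, but we cannot afford a factor of 2 at every level. The next lemma gives a block diagonal bound that enlarges no eigenvalue.

LEMMA 2.2. *Let $H=\operatorname{diag}(H_1,H_2)$ be SPD and let $T$ be PSD. There are PSD matrices $G,W_1,W_2$ with $T\preceq\operatorname{diag}(W_1,W_2)+G$ such that, for $c=1,2$,*

$$
W_c\prec(e^t-1)H_c,\qquad \operatorname{rank}G+\nu(W_c,H_c)\le\nu(T,H),\qquad\operatorname{rank}W_c\le\operatorname{rank}T.
$$

*Proof.* After a block diagonal congruence, we may assume $H=I$. Let $G$ be the part of the spectral decomposition of $T$ with eigenvalues at least $e^t-1$. Write

$$
T-G=\sum_{j=1}^pw_jx_jx_j^T,\qquad e^t-1>w_1\ge\cdots\ge w_p>w_{p+1}\equiv0,
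$$

with orthonormal $x_j$. Then $\nu(T,I)=\operatorname{rank}G+t^{-1}\sum_j\log(1+w_j)$.

For each $c$, apply the Gram–Schmidt process to the $c$th blocks of $x_1,\dots,x_p$, in this order. Denote the results by $q_{c1},\dots,q_{cp}$, where $q_{cj}=0$ if the $j$th vector lies in the span of the previous ones. Set

$$
W_c=\sum_{j=1}^pw_jq_{cj}q_{cj}^T.
$$

The nonzero eigenvalues of $W_c$ form a subfamily of $w_1,\dots,w_p$. This gives the three displayed properties.

Let $P_k=\sum_{j\le k}x_jx_j^T$ and $P_{ck}=\sum_{j\le k}q_{cj}q_{cj}^T$. These are orthogonal projectors, and the range of $\operatorname{diag}(P_{1k},P_{2k})$ contains $x_1,\dots,x_k$. Hence $P_k\preceq\operatorname{diag}(P_{1k},P_{2k})$, and

$$
T-G=\sum_k(w_k-w_{k+1})P_k\preceq\sum_k(w_k-w_{k+1})\operatorname{diag}(P_{1k},P_{2k})=\operatorname{diag}(W_1,W_2).\qquad∎
$$

Now suppose that $A$ comes with two PSD matrices $W^\pm$, which we call *loads*. They bound the errors left uncorrected at the higher levels. We apply Lemma 2.2 with

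$$
T=E^\pm+\gamma_\pm^{-1}W^\pm,\qquad H=D^{\pm1}, \tag{2.4}
$$

and call the results $G^\pm,W_1^\pm,W_2^\pm$.

PROPOSITION 2.3. *For $c=1,2$,*

$$
A^{\pm1}+W^\pm\preceq\gamma_\pm\big[\operatorname{diag}(A_1^{\pm1}+W_1^\pm,\ A_2^{\pm1}+W_2^\pm)+G^\pm\big], \tag{2.5}
$$

$$
W_c^\pm\prec(e^t-1)A_c^{\pm1}, \tag{2.6}
$$

$$
\operatorname{rank}G^\pm+\nu(W_c^\pm,A_c^{\pm1})\le\nu(W^\pm,A^{\pm1})+\rho. \tag{2.7}
$$

*Proof.* By (2.1), $A^{\pm1}+W^\pm\preceq\gamma_\pm(H+T)$. Lemma 2.2 then gives (2.5) and (2.6). Lemma 2.1, followed by (2.2) and (2.1), gives

$$
\begin{aligned}
\nu(T,H)&\le\nu(E^\pm,D^{\pm1})+\nu(\gamma_\pm^{-1}W^\pm,\ D^{\pm1}+E^\pm)\\
&\le\rho+\nu(\gamma_\pm^{-1}W^\pm,\ \gamma_\pm^{-1}A^{\pm1})=\rho+\nu(W^\pm,A^{\pm1}).
\end{aligned}
$$

With Lemma 2.2, this proves (2.7). ∎

### 2.3. Low-rank correction

The terms $G^\pm$ are not passed on. They are compensated after the diagonal blocks have been approximated.

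LEMMA 2.4. *Let $B^+,B^-,\tilde D$ be SPD and let $G^\pm$ be PSD. Suppose that*

$$
B^+\prec(B^-)^{-1},\qquad B^\pm\preceq\tilde D^{\pm1}+G^\pm.
$$

*Then there is a symmetric $F$ with $\operatorname{rank}F\le\operatorname{rank}G^++\operatorname{rank}G^-$ such that $\tilde D+F$ is SPD and $B^\pm\preceq(\tilde D+F)^{\pm1}$.*

*Proof.* If $G^+x=0$, then $x^T\tilde Dx\ge x^TB^+x$. If $G^-\tilde Dx=0$, then $(\tilde D^{-1}+G^-)^{-1}x=\tilde Dx$, so that

$$
x^T\tilde Dx=x^T(\tilde D^{-1}+G^-)^{-1}x\le x^T(B^-)^{-1}x.
$$

Put $\Delta=(B^-)^{-1}-B^+\succ0$ and $Y=\Delta^{-1/2}(\tilde D-B^+)\Delta^{-1/2}$. By the two inequalities, $Y$ has at most $\operatorname{rank}G^+$ eigenvalues below $0$ and at most $\operatorname{rank}G^-$ eigenvalues above $1$. Replace these by $0$ and $1$, respectively, to obtain $Y'$. Then $F=\Delta^{1/2}(Y'-Y)\Delta^{1/2}$ has the stated rank. Since $0\preceq Y'\preceq I$, we get $B^+\preceq\tilde D+F\preceq(B^-)^{-1}$. ∎

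REMARK 2.1. The large eigenvalue problem can be avoided if the rank bound is doubled. Let $U$ be a basis matrix for the range of $(G^+\ \ \tilde DG^-)$, and set

$$
\Pi=I-\Delta^{-1}U(U^T\Delta^{-1}U)^{-1}U^T,\qquad\tilde D+F=B^++\Pi^T(\tilde D-B^+)\Pi. \tag{2.8}
$$

Here $\Pi$ is the $\Delta$-orthogonal projector onto $\ker U^T$, where both inequalities in the proof hold. Thus $0\preceq\Pi^T(\tilde D-B^+)\Pi\preceq\Pi^T\Delta\Pi\preceq\Delta$. Again $B^+\preceq\tilde D+F\preceq(B^-)^{-1}$, and now $\operatorname{rank}F\le2\operatorname{rank}U$.

### 2.4. ULV factorization

Suppose $\tilde D=\hat{\mathbf L}\hat{\mathbf L}^T$ with $\hat{\mathbf L}=\operatorname{diag}(\tilde{\mathbf L}_1,\tilde{\mathbf L}_2)$, and let $k=\operatorname{rank}F$. Choose a product $Q$ of $k$ Householder matrices whose last $k$ columns span the range of $\hat{\mathbf L}^{-1}F$. Then $Q^T(I+\hat{\mathbf L}^{-1}F\hat{\mathbf L}^{-T})Q$ differs from $I$ only in its trailing $k\times k$ block, which is SPD. If $L_0$ is the Cholesky factor of that block, then

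$$
\tilde D+F=\tilde{\mathbf L}\tilde{\mathbf L}^T,\qquad\tilde{\mathbf L}=\begin{pmatrix}\tilde{\mathbf L}_1&\\&\tilde{\mathbf L}_2\end{pmatrix}Q\begin{pmatrix}I&\\&L_0\end{pmatrix}. \tag{2.9}
$$

For matrices of order $n$, this step adds $O(kn)$ to the storage and to the cost of a solution with $\tilde{\mathbf L}$ or $\tilde{\mathbf L}^T$.

## 3. Multilevel preconditioners and analysis

### 3.1. Multilevel scheme

The tree is traversed twice.

*Top-down traversal.* Start with $W^\pm=0$ at the root. At each nonleaf node $i$, apply the step (2.4) to $A_i$ and $W_i^\pm$. This produces $G_i^\pm$ and the loads of the two children. For every node $i$, of height $h$, set

$$
B_i^\pm=e^{-t}\gamma_\pm^{-h}(A_i^{\pm1}+W_i^\pm). \tag{3.1}
$$

*Bottom-up traversal.* At a leaf $b$, set $\tilde A_b=A_b$ and compute its Cholesky factor. At a nonleaf node $i$, apply Lemma 2.4 to $B_i^\pm$, $G_i^\pm$, and $\tilde D_i=\operatorname{diag}(\tilde A_{c_1},\tilde A_{c_2})$. Set $\tilde A_i=\tilde D_i+F_i$ and factorize it by (2.9).

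The preconditioner $\tilde A=\tilde{\mathbf L}\tilde{\mathbf L}^T$ is the matrix obtained at the root. With each $F_i$ extended by zeros outside $s_i\times s_i$, it has the multilevel low-rank form

$$
\tilde A=\operatorname{diag}(\text{leaf blocks})+\sum_{i\text{ nonleaf}}F_i,\qquad k_i=\operatorname{rank}F_i. \tag{3.2}
$$

We measure its size by the *mean rank*

$$
\bar k=\frac1{N\mathcal L}\sum_{i\text{ nonleaf}}k_in_i.
$$

By Section 2.4, the storage and the application cost are $O(\bar kN\mathcal L+\sum_{b\text{ leaf}}n_b^2)$. The multilevel SIF preconditioner with compression rank $r$ obeys the same estimate with $r$ in place of $\bar k$.

### 3.2. Robustness, effectiveness, and storage

Let $\rho_i$ be the quantity (2.2) for the singular values $\sigma_{ij}$. It depends only on $A_i$, $\tau$, and $t$, and not on earlier approximations.

THEOREM 3.1. *For every SPD $A$, every $\tau\in[0,1)$, and every $t>0$, the scheme runs to completion, $\tilde A$ is SPD, and*

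$$
e^{-t}(1-\tau)^{\mathcal L}\le\lambda(\tilde{\mathbf L}^{-1}A\tilde{\mathbf L}^{-T})\le e^t(1+\tau)^{\mathcal L}. \tag{3.3}
$$

*Moreover, for every leaf $b$,*

$$
\sum_{i\in\operatorname{anc}(b)}k_i\le2\sum_{i\in\operatorname{anc}(b)}\rho_i. \tag{3.4}
$$

*Consequently, $\sum_ik_in_i\le2\sum_i\rho_in_i$ and $\bar k\le2\max_i\rho_i$.*

*Proof.* The bound $W_i^\pm\prec(e^t-1)A_i^{\pm1}$ is trivial at the root and follows from (2.6) elsewhere. Since $\gamma_\pm\ge1$, (3.1) gives

$$
B_i^\pm\prec A_i^{\pm1},\qquad\text{and hence}\qquad B_i^+\prec A_i\prec(B_i^-)^{-1}. \tag{3.5}
$$

We show by induction on the height that $\tilde A_i$ exists, is SPD, and satisfies

$$
B_i^\pm\preceq\tilde A_i^{\pm1}. \tag{3.6}
$$

At a leaf, this follows from (3.5). At height $h\ge1$, multiply (2.5) by $e^{-t}\gamma_\pm^{-h}$. Using $e^{-t}\gamma_\pm^{1-h}\le1$ and the induction hypothesis, we get

$$
B_i^\pm\preceq\operatorname{diag}(B_{c_1}^\pm,B_{c_2}^\pm)+G_i^\pm\preceq\tilde D_i^{\pm1}+G_i^\pm.
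$$

This and (3.5) are the hypotheses of Lemma 2.4, which yields (3.6). At the root, (3.6) reads $A^{\pm1}\preceq e^t\gamma_\pm^{\mathcal L}\tilde A^{\pm1}$. These two inequalities are (3.3).

Next, add (2.7) along the path from the root to $b$. The terms $\nu$ telescope, and they vanish at the root. Thus

$$
\sum_{i\in\operatorname{anc}(b)}\operatorname{rank}G_i^\pm+\nu(W_b^\pm,A_b^{\pm1})\le\sum_{i\in\operatorname{anc}(b)}\rho_i.
$$

Since $\nu\ge0$ and $k_i\le\operatorname{rank}G_i^++\operatorname{rank}G_i^-$, we obtain (3.4). Multiplying (3.4) by $n_b$ and summing over the leaves gives the last statement. ∎

Three choices of the parameters are of particular interest.

COROLLARY 3.2. *Let $A$ be SPD and $\epsilon>0$. The parameters can be chosen to achieve any one of the following.*

(a) *Without further assumptions, $\kappa(A,\tilde A)\le e^{4\epsilon}$ and $\bar k\le2\mathcal R(\epsilon)$.*

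(b) *If $\sum_{j>r}\psi_{ij}\le\Theta$ for all $i$, then*

$$
e^{-\epsilon}A\preceq\tilde A\preceq e^\epsilon A,\qquad\bar k\le2(r+\Theta/\epsilon).
$$

(c) *If $\sigma_{i,r+1}\le\tau<1$ for all $i$, then*

$$
\kappa(A,\tilde A)\le e^{\epsilon}\Big(\frac{1+\tau}{1-\tau}\Big)^{\mathcal L},\qquad\bar k\le2r.
$$

*Proof.* For (a), take $t=\epsilon$ and $\tau=1-e^{-\epsilon/\mathcal L}$. Then $(1+\tau)^{\mathcal L}\le(1-\tau)^{-\mathcal L}=e^\epsilon$, and

$$
\rho_i=\sum_j\min\{1,(\psi_{ij}-\epsilon/\mathcal L)_+/\epsilon\}\le\mathcal R(\epsilon).
$$

For (b), take $t=\epsilon$ and $\tau=0$. For (c), take $t=\epsilon/2$ and note that $\rho_i\le r$. ∎

Part (c), where $\epsilon$ may be arbitrarily small, is the direct counterpart of (1.1). The blocks in [13] are scaled by approximate factors, but this matters little in the range covered by (1.1). There, [13, Theorem 3.2] applied to the subtrees shows that each approximate diagonal block is at most $(1+\epsilon_0)A_c$. If SIF meets its tolerance $\tau$ with rank $r$, it follows that $\sigma_{i,r+1}\le2\tau$. For small $\epsilon_0$, part (c) therefore replaces the bound $1+O(\mathcal L\tau\kappa(A))$ by $1+O(\mathcal L\tau)$, with storage of the same order. It also remains valid for every tolerance below 1.

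In part (b), neither bound depends on $\mathcal L$ or $\kappa(A)$, and the leading $r$ singular values may be arbitrarily close to 1. The ranks are controlled on average along each path, which suffices for the cost estimates. An individual $k_i$ may be larger. Table 3.1 compares the guarantees for algebraic decay.

TABLE 3.1. *Order of the rank sufficient for the condition number $1+O(\epsilon)$ when $\psi_{ij}\le j^{-a}$, $\epsilon\le1/2$, and $\mathcal L\ge2$. The eSIF preconditioner has application cost $O(N^2)$ even for small ranks.*

| Bound | $0<a<1$ | $a=1$ | $a>1$ |
|---|---|---|---|
| SIF [13] | $(\mathcal L\kappa(A)/\epsilon)^{1/a}$ | $\mathcal L\kappa(A)/\epsilon$ | $(\mathcal L\kappa(A)/\epsilon)^{1/a}$ |
| eSIF [12] | $(\mathcal L\kappa(A)/\epsilon)^{1/(2a)}$ | $(\mathcal L\kappa(A)/\epsilon)^{1/2}$ | $(\mathcal L\kappa(A)/\epsilon)^{1/(2a)}$ |
| Corollary 3.2(c) | $(\mathcal L/\epsilon)^{1/a}$ | $\mathcal L/\epsilon$ | $(\mathcal L/\epsilon)^{1/a}$ |
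| Corollary 3.2(a) | $\mathcal L^{1/a-1}\epsilon^{-1/a}$ | $\epsilon^{-1}\log\mathcal L$ | $\epsilon^{-1/a}$ |

### 3.3. Fast construction

With dense operations, the scheme costs $O(\sum_in_i^3)$, which is $O(N^3)$ on a balanced tree. As usual, an eigendecomposition of order $n$ is counted as $O(n^3)$ operations. The cost can be reduced by first computing a structured approximation $M$ and then applying the scheme to $M$.

We use the following bound from [5, Theorems 9.1 and 9.2]. Let $T$ be symmetric with orthogonal eigenvector matrix $(V_1\ V_2)$, where $V_1$ belongs to the $k$ eigenvalues of largest modulus. Suppose the other eigenvalues have modulus at most $\delta$. Let $\Psi$ have $k$ columns with $V_1^T\Psi$ nonsingular, and let $p$ be odd. Then the orthogonal projector $\tilde P$ onto the range of $T^p\Psi$ satisfies

$$
\|(I-\tilde P)T\|_2\le\delta\big(1+\|V_2^T\Psi(V_1^T\Psi)^{-1}\|_2^2\big)^{1/(2p)}. \tag{3.7}
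$$

THEOREM 3.3. *Let $0<\epsilon\le1$, $r\ge1$, and $\bar\kappa\ge\kappa(A)$ be given. Suppose that the tree is balanced with leaves of size $O(r)$, and that $\sigma_{i,r+1}\le\epsilon/(54\mathcal L^2)$ for all $i$. With probability at least $1-1/N$, a factorized preconditioner of the form (3.2) with*

$$
\kappa(A,\tilde A)\le e^{5\epsilon},\qquad\bar k\le4\mathcal R(\epsilon)
$$

*can be computed in $O\big(r\mathcal L\log(N\bar\kappa)\,N(N+r\mathcal L^2)\big)$ operations.*

*Proof.* Put $\eta=\epsilon/(9\mathcal L)$ and $\theta=\eta/(6\mathcal L)$, so that $\sigma_{i,r+1}\le\theta$. Define $\delta_0=0$ and $\delta_h=(1+1/\mathcal L)(\delta_{h-1}+2\theta)$. Then $\delta_h\le2e\theta\mathcal L\le\eta$ for $h\le\mathcal L$.

*Step 1: the approximation $M$.* We construct SPD matrices $M_i$ from the bottom up so that $|\lambda(M_i^{-1}A_i)-1|\le\delta_h$ at height $h$. At leaves, and whenever $n_i\le2r$, take $M_i=A_i$. Otherwise, write $\operatorname{diag}(M_{c_1},M_{c_2})=\hat{\mathbf L}\hat{\mathbf L}^T$ and let

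$$
S=\hat{\mathbf L}^{-1}A_i\hat{\mathbf L}^{-T},\qquad T=S-I.
$$

By the min-max theorem, all but at most $2r$ eigenvalues of $S$ lie between $(1-\theta)(1-\delta_{h-1})$ and $(1+\theta)(1+\delta_{h-1})$. The corresponding eigenvalues of $T$ have modulus at most $\delta_{h-1}+2\theta$. Also, $\kappa(S)\le2\bar\kappa^2$.

Let $\Omega$ be an $n_i\times2r$ standard Gaussian matrix, and let $Z$ be a basis matrix for the range of $T^p\Omega$. Following the balancing construction of [8], set

$$
P=Z(Z^TSZ)^{-1}Z^TS,\qquad X=Z(Z^TSZ)^{-1}Z^T+(I-P)(I-P)^T.
$$

Since $(I-P)^TS=S(I-P)$, we have $XS-I=(I-P)T(I-P)$. This matrix is similar to $(I-\tilde P)T(I-\tilde P)$, where $\tilde P=S^{1/2}PS^{-1/2}$ is the orthogonal projector onto the range of $T^p\Psi$ for $\Psi=S^{1/2}\Omega$. As $S$ and $T$ have the same eigenvectors,

$$
\|V_2^T\Psi(V_1^T\Psi)^{-1}\|_2\le\kappa(S)^{1/2}\,\|V_2^T\Omega\|_F\,\|(V_1^T\Omega)^{-1}\|_F.
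$$

The norm of each row of $(V_1^T\Omega)^{-1}$ is distributed as $1/|g|$ with $g$ standard normal. By a union bound and Markov's inequality, the right-hand side is at most $\bar\kappa N^{O(1)}$ except with probability $N^{-2}$. For an odd $p=O(\mathcal L\log(N\bar\kappa))$, (3.7) then gives $|\lambda(XS)-1|\le\delta_h$. So $X$ is SPD, and we take $M_i=\hat{\mathbf L}X^{-1}\hat{\mathbf L}^T$.

The range of $X-I$ lies in that of $(Z\ \ SZ)$. Thus $M_i$ is an update of $\operatorname{diag}(M_{c_1},M_{c_2})$ of rank at most $4r$, and (2.9) factorizes it. A product with $S$ costs $O(n_i^2+r\mathcal Ln_i)$, so the total cost is $O(prN(N+r\mathcal L^2))$. There are fewer than $N$ nonleaf nodes, so all steps succeed with probability at least $1-1/N$. The root matrix $M$ then satisfies

$$
(1-\eta)M\preceq A\preceq(1+\eta)M,\qquad\frac{1+\eta}{1-\eta}\le e^{3\eta}. \tag{3.8}
$$

*Step 2: the scheme applied to $M$.* Let $\hat\psi_{ij}$ be the numbers (1.2) for $M$. Recall that $1-\sigma_{ij}$ is the $j$th smallest eigenvalue of $A_i$ relative to its block diagonal part. Since (3.8) passes to principal submatrices, the min-max theorem gives $\hat\psi_{ij}\le\psi_{ij}+3\eta$.

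Apply the scheme to $M$ with $t=\epsilon$ and $\tau=1-e^{-\epsilon/\mathcal L-3\eta}$, using the corrections (2.8). Every $\rho_i$ is at most $\mathcal R(\epsilon)$, and every $E_i^\pm$ has rank at most $r$. The proof of Theorem 3.1, with the rank bound doubled, gives $\bar k\le4\mathcal R(\epsilon)$ and

$$
\kappa(A,\tilde A)\le\kappa(A,M)\,\kappa(M,\tilde A)\le e^{3\eta}e^{4\epsilon+6\eta\mathcal L}\le e^{5\epsilon}.
$$

*Step 3: the cost of Step 2.* Let $d=r\mathcal L$. The block $M|_{s_i\times s_i}$ equals $M_i$ plus terms of total rank at most $4d$ from the ancestors. After $O(d^2n_i)$ preparatory operations, the Woodbury formula gives solutions with this block in $O(dn_i)$ operations, and products cost the same. Its off-diagonal block has rank at most $4d$, so $E_i^\pm$ comes from an eigenvalue problem of order $O(d)$.

By Lemma 2.2, all loads have rank at most $d$. In factored form, that lemma needs $O(d)$ products or solutions, one eigenvalue problem of order $O(d)$, and the Gram–Schmidt process. In (2.8), $B^+$ and $\Delta$ are positive multiples of $M|_{s_i\times s_i}$ plus terms of rank $O(d)$. By the doubled form of (3.4), $\tilde D_i$ and its factors can be applied or inverted in $O(dn_i)$ operations per vector. Each node therefore costs $O(d^2n_i)$, with dense operations used when $n_i<d$. The total, $O(r^2\mathcal L^3N)$, is within the stated bound. ∎

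The larger rank $r$ and the factor $\log\bar\kappa$ enter only the construction. The mean rank of the final preconditioner is still governed by $\mathcal R(\epsilon)$.

## 4. Optimality of the storage

In this section, $N=2^{\mathcal L}$ with $\mathcal L$ even, and the tree bisects the index set down to single indices. Given $1>\phi_1\ge\cdots\ge\phi_{N/2}\ge0$, let $\mathcal A_\phi$ be the class of SPD matrices with $\sigma_{ij}\le\phi_j$ for all $i,j$. Put $\psi_j=-\log(1-\phi_j)$, and let $\mathcal R_\phi$ be the sum in (1.3) with $\psi_j$ in place of $\psi_{ij}$. On this class, Corollary 3.2(a) gives the condition number $e^{4\epsilon}$ with $\bar k\le2\mathcal R_\phi$.

The lower bound also covers hierarchically off-diagonal low-rank (HODLR) matrices, such as the multilevel SIF preconditioner in (1.1). For these, $k_i$ denotes the rank of the off-diagonal block at node $i$.

THEOREM 4.1. *Let $\epsilon>0$ and $K=e^{\epsilon/4}$, and suppose that $0<\mathcal R_\phi\le\sqrt N/(16\mathcal L)$.*

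(a) *There is an $A\in\mathcal A_\phi$ with the following property. If $M$ is SPD with $\kappa(A,M)\le K$, then every representation of $M$ or $M^{-1}$ in the form (3.2) or in HODLR form on this tree has $\bar k\ge\mathcal R_\phi/8$.*

(b) *Suppose that a set of SPD matrices contains, for each $A\in\mathcal A_\phi$, some $M$ with $\kappa(A,M)\le K$. Then the set has at least $2^{\mathcal R_\phi N\mathcal L/80}$ elements.*

*Proof. Step 1: a family of matrices.* Let $\mu=K^{-2}$ and $m=\sqrt N$. Call the $m$ nodes at level $\mathcal L/2$ *cells*. Each has size $m$. Number the levels above the cells by $h=1,\dots,\mathcal L/2$, going upward.

For each $j$ with $\psi_j>\epsilon/\mathcal L$, set $g_j=\lceil\epsilon/(2\psi_j)\rceil\le\mathcal L/2$. Define $\xi_j$ by $(1-\xi_j)^{g_j}=\mu$, so that $\xi_j\le\phi_j$. Choose $\lfloor\mathcal L/(2g_j)\rfloor$ disjoint windows of $g_j$ consecutive values of $h$. A *channel* is a pair consisting of an index $j$ and one of its windows. Since $\max\{1,\epsilon/(2\psi_j)\}\le g_j\le\max\{1,\epsilon/\psi_j\}$, the number $q$ of channels satisfies

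$$
\mathcal L\mathcal R_\phi/4\le q\le\mathcal L\mathcal R_\phi\le m/16. \tag{4.1}
$$

Fix a channel. Let $\beta_h=\xi_j$ in its window and $\beta_h=0$ elsewhere, and put $\alpha_h=\prod_{l\le h}(1-\beta_l)$. With $u=2^{-(h-1)/2}(1,\dots,1)^T\in\mathbb R^{2^{h-1}}$, define

$$
\Gamma_0=1,\qquad\Gamma_h=\begin{pmatrix}\Gamma_{h-1}&-\beta_h\alpha_{h-1}uu^T\\-\beta_h\alpha_{h-1}uu^T&\Gamma_{h-1}\end{pmatrix}.
$$

By induction, $\Gamma_h$ has unit diagonal and smallest eigenvalue $\alpha_h$, with a constant eigenvector. Indeed, the recursion changes only the eigenvalues on $(u^T,\pm u^T)^T$, which become $(1\mp\beta_h)\alpha_{h-1}$. The scaled off-diagonal block of $\Gamma_h$ is $-\beta_huu^T$. Denote the final $m\times m$ matrix of channel $a$ by $\Gamma^{(a)}$. Its smallest eigenvalue is $\mu$.

For each cell $b$, choose $U_b\in\mathbb R^{m\times q}$ with orthonormal columns. Set

$$
Z_a=\operatorname{diag}(U_1e_a,\dots,U_me_a)\in\mathbb R^{N\times m},\qquad A=I+\sum_{a=1}^qZ_a(\Gamma^{(a)}-I)Z_a^T.
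$$

After an orthogonal change of basis within each cell, $A$ is the direct sum of the matrices $\Gamma^{(a)}$ and an identity matrix. Its block on each cell is $I$. At a node above the cells, each $j$ contributes at most one nonzero singular value, namely $\xi_j$. Hence $A\in\mathcal A_\phi$.

Let $Y=(U_1^T\ \cdots\ U_m^T)^T$. Then $A\succeq\mu I$, $AY=\mu Y$, and $\|Y\|_F^2=qm$. In addition, $A$ acts as the identity on a subspace of codimension $qm$.

Now suppose $\kappa(A,M)\le K$, and scale $M$ so that $A/K\preceq M\preceq A$. Define

$$
M'=\frac{KM-\mu I}{1-\mu}.
$$

Using $\mu=K^{-2}$, we obtain

$$
M'\succeq\frac{A-\mu I}{1-\mu}\succeq0,\qquad\operatorname{tr}(Y^TM'Y)\le\frac{\mu(K-1)}{1-\mu}\,qm=\frac{qm}{K+1}\le\frac{qm}2. \tag{4.2}
$$

*Step 2: proof of* (a). Fix any choice of the $U_b$. Let $r_b$ be the rank of the block of $M$ with columns in cell $b$ and rows outside it, and let $N_b$ be a basis matrix for its null space. The diagonal block $M'_b$ of $M'$ on cell $b$ satisfies $M'_b\succeq I$ by (4.2). With $\mathcal N=\operatorname{diag}(N_b)$, we have $M'\mathcal N=\operatorname{diag}(M'_bN_b)$. Since $M'$ is PSD,

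$$
M'\succeq M'\mathcal N(\mathcal N^TM'\mathcal N)^{-1}\mathcal N^TM'=\operatorname{diag}(S_b),\qquad S_b=M'_bN_b(N_b^TM'_bN_b)^{-1}N_b^TM'_b.
$$

Each $S_b$ is PSD and agrees with $M'_b$ on the range of $N_b$. That range meets the range of $U_b$ in dimension at least $q-r_b$. Therefore $\operatorname{tr}(U_b^TS_bU_b)\ge q-r_b$, and (4.2) yields $\sum_br_b\ge qm/2$.

By the block inversion formula, $M^{-1}$ has the same ranks $r_b$. In either representation, $r_b\le\sum_{i\in\operatorname{anc}(b)}k_i$. With (4.1), this gives

$$
\bar kN\mathcal L=\sum_ik_in_i\ge m\sum_br_b\ge\frac{qN}2\ge\frac{\mathcal R_\phi N\mathcal L}8.
$$

*Step 3: proof of* (b). Choose the $U_b$ independently and uniformly at random. Fix an SPD matrix $M$, and let $P$ be the orthogonal projector onto the span of eigenvectors for its $qm$ smallest eigenvalues. This projector does not depend on the scaling of $M$. If $\kappa(A,M)\le K$, the first part of (4.2) shows that $M'$ is PSD with at most $qm$ eigenvalues below 1. Thus $M'\succeq I-P$, and the second part gives

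$$
\|PY\|_F^2\ge qm/2. \tag{4.3}
$$

We bound the probability of (4.3) by Gaussian linearization, as in [6]. If $x$ is uniform on the unit sphere of a $d$-dimensional subspace, then $\mathbb Ee^{v^Tx}\le e^{\|v\|_2^2/(2d)}$. This holds because the moment of order $2l$ of a coordinate of $x$ is $(2l-1)!!/[d(d+2)\cdots(d+2l-2)]$. Given the preceding columns, each column of $U_b$ has such a distribution with $d\ge m/2$. Conditioning column by column, we get

$$
\mathbb E\,e^{\operatorname{tr}(V^TY)}\le e^{\|V\|_F^2/m}\qquad\text{for all }V\in\mathbb R^{N\times q}.
$$

Take $V=\frac{\sqrt m}2P\Omega$ with an independent standard Gaussian matrix $\Omega$, and average over $\Omega$. Since $\|P\Omega\|_F^2$ is chi-squared with $q^2m$ degrees of freedom,

$$
\mathbb E\,e^{m\|PY\|_F^2/8}\le\mathbb E\,e^{\|P\Omega\|_F^2/4}=2^{q^2m/2}\le2^{qN/32}.
$$

By Markov's inequality, (4.3) has probability at most $e^{-qN/16}2^{qN/32}\le2^{-qN/20}$. A set that serves the whole family must therefore have at least $2^{qN/20}$ elements, and (4.1) completes the proof. ∎

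The upper and lower bounds differ by a factor of 16 in the mean rank and a factor of 16 in the logarithm of the condition number. In particular, the last row of Table 3.1 has the optimal order in the range covered by the theorem. Part (b) counts all bits used to specify the preconditioner, including any entries of $A$ that are read when it is applied.

REMARK 4.1. A tolerance alone cannot give a level-independent bound with nearly linear storage. Let $\mathcal L\ge10$ and $0<\tau<1$. Take $\phi_j=\tau$ for $j\le\sqrt N/32$ and $\phi_j=0$ otherwise, and let $\epsilon=-\frac{\mathcal L}2\log(1-\tau)$. Then $\mathcal R_\phi=\sqrt N/(16\mathcal L)$. By Theorem 4.1(b), the condition number $(1-\tau)^{-\mathcal L/8}$ requires $\Omega(N^{3/2})$ bits on this class. Exponential growth in $\mathcal L$, as in Corollary 3.2(c), is thus unavoidable unless more is known about the tails.

## 5. Conclusions

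Deferring the low-rank corrections gives a structured incomplete factorization that exists for every SPD matrix and whose spectral and storage bounds are free of $\kappa(A)$. For uniformly summable singular value tails, the condition number and the mean rank are also independent of the number of levels. In the setting of Theorem 4.1, the effective rank (1.3) determines the worst-case storage of multilevel low-rank preconditioners, up to the constant factors stated there.

The results are theoretical, and no numerical experiments are reported. A rounding error analysis remains to be done. So does a nearly quadratic construction for scaled blocks that have large numerical rank at the tolerance used in Theorem 3.3.
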